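# Isolation Distributional Kernel: Dimension-Free Minimax Detection of Group Anomalies with a Margin, and the Need for Data Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Isolation Distributional Kernel (IDK) was introduced with the thesis that kernel based anomaly detection needs a data dependent kernel. We prove a quantitative form of this thesis for group anomalies, assuming that normal groups and a clean training sample come from one distribution $P$. Suppose an anomaly lowers $P$ (or raises it) by a fraction $h$ on $k$ balls of total mass $w$, and on their dilations by a polylogarithmic margin. In every separable metric space and for every $P$, a weighted sum of hypersphere IDKs detects it from a group of $O(\sqrt k/(h^2w^{3/2}))$ points. The constant depends only on the error probability. No detector does better in the worst case when $1/k\le w\le1/2$, and a constant margin does not suffice for this detector.

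For $\alpha$-Hölder density ratios on $[0,1]^d$, with $\alpha\le1$ and $\alpha<d$, the detector attains the minimax total variation rate $m^{-2\alpha/(4\alpha+d)}$ in the group size $m$, uniformly over all $P$. In contrast, thresholding a mean embedding distance cannot beat the worst-case rate $m^{-\alpha/(2\alpha+d)}$ with any fixed kernel, any tuned translation invariant kernel, or the population Voronoi Isolation Kernel.

## 1 Introduction

A group anomaly is a set of points whose distribution differs from that of the normal groups, although each point may look ordinary. Kernel mean embedding turns every group into a vector, so that groups can be compared directly.

Ting, Xu, Washio and Zhou [1] built this embedding from a data dependent kernel. A random subsample is drawn, and each of its points is given a hypersphere reaching to its nearest neighbour. The resulting IDK outperformed Gaussian kernel methods in their experiments, and they concluded that data dependence is necessary. Their analysis does not say how large a group must be before its anomaly is detected. Nor does it exclude that some other data independent kernel would do as well.

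We answer both questions in a minimax setting. The main obstacle is that the hyperspheres do not cover the space. In high dimensions a few hubs can be the nearest neighbours of almost all points [2], and then almost all of the mass may be left uncovered. We show that poor coverage at one subsample size forces heavier clusters to exist, which a smaller subsample can exploit. The cluster masses grow doubly exponentially, so few such steps are needed.

Our contributions are:

1. Proving a covering theorem that holds in every separable metric space, with no doubling or density assumption (Theorem 1).
2. Deducing that IDK detects anomalies on $k$ balls with a polylogarithmic margin from $O(\sqrt k/(h^2w^{3/2}))$ points, using a threshold that does not depend on $P$ (Theorem 2).
3. Showing that this group size is optimal in $k$, $w$ and $h$ for $1/k\le w\le1/2$, and that the detector needs an unbounded margin to attain it (Theorems 3 and 4).
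4. Obtaining the minimax rate for Hölder density ratios on $[0,1]^d$ ($\alpha\le1$, $\alpha<d$), with no assumption on $P$ (Theorem 5).
5. Proving that data independent kernels miss this rate polynomially in the worst case, even when chosen with full knowledge of $P$ from $2^{m^\vartheta}$ candidates, for small $\vartheta>0$ (Theorem 6).

## 2 Background

Table 1 lists the main symbols. The letters $c,C$ denote positive constants that may change between lines.

**Table 1. Key symbols.**

| Symbol | Meaning |
|---|---|
| $(\mathcal X,\rho)$, $B(x,r)$ | separable metric space; closed ball of radius $r\ge0$ |
| $P$, $Q$ | normal distribution; distribution of the group under test |
| $m$, $\delta$ | group size; error probability in $(0,1)$ |
| $\psi$, $t$ | subsample size; number of partitionings |
| $O_j$, $\theta_j$ | hypersphere and cell of the $j$-th centre |
| $\Phi_\psi$, $\widehat\Phi_\psi$ | feature map and kernel mean map |

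### 2.1 Kernel mean embedding and its known guarantees

Given a kernel $\kappa$ and independent samples $x_1,\dots,x_m\sim Q$ and $y_1,\dots,y_m\sim P$, the unbiased estimate of the squared distance between the mean embeddings is [3]

$$D[\kappa]=\frac{\sum_{l\ne l'}\big(\kappa(x_l,x_{l'})+\kappa(y_l,y_{l'})\big)}{m(m-1)}-\frac2{m^2}\sum_{l,l'}\kappa(x_l,y_{l'}).$$

Two lines of work establish minimax rates against smooth alternatives for such statistics.

*Shrinking the bandwidth.* Translation invariant kernels are optimal for $L^2$-separated Sobolev alternatives on $\mathbb R^d$ [4], [5], even in near-linear time for fixed $d$ [6]. These results impose regularity, such as bounded densities, on the distributions themselves.

*Regularizing the spectrum.* A fixed kernel is suboptimal for alternatives defined through its own integral operator, and a data dependent regularization repairs this [7], [8]. The rates depend on the eigenvalues of that operator. The two lines are unified in [9].

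### 2.2 Isolation Kernel

Isolation Kernel was first built from trees [10] and Voronoi diagrams [11]. The version in [1] uses the hyperspheres of iNNE [12].

We break ties at random, in the standard way [13]. Every sampled point $x$ carries an independent uniform label $u_x\in[0,1]$. Pairs are compared through $|xy|=(\rho(x,y),u_x+u_y)$ in lexicographic order. Distributions are extended to labelled points, and balls ignore labels. Labels play no role when distances have no ties.

Draw centres $z_1,\dots,z_\psi$ independently from $P$, with $\psi\ge2$. The hypersphere of $z_j$ is

$$O_j=\{x:\ |xz_j|<|z_iz_j|\text{ for all }i\ne j\}.$$

A point lying in several hyperspheres goes to the one with the nearest centre. This gives disjoint cells $\theta_j\subset O_j$, called a partitioning.

**Definition 1** [1]. Given $t$ independent partitionings, $\kappa_\psi(x,y)$ is the fraction of them in which $x$ and $y$ share a cell.

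Thus $\kappa_\psi(x,y)=\langle\Phi_\psi(x),\Phi_\psi(y)\rangle$, where $\Phi_\psi$ lists the $t\psi$ cell indicators scaled by $t^{-1/2}$. IDK is the inner product of the means $\widehat\Phi_\psi(Q)=\int\Phi_\psi\,dQ$. We allow $t=\infty$, in which case the fraction is a probability.

## 3 Proposed Method for Group Anomaly Detection

### 3.1 Group anomalies and the detector

**Definition 2.** Let $k\ge1$, $w,h\in(0,1]$ and $\lambda\ge3$. A distribution $Q$ is a *$(k,w,h,\lambda)$-anomaly* of $P$ if there are at most $k$ balls $B(c_i,r_i)$, whose union has $P$-mass at least $w$, such that on $U=\bigcup_iB(c_i,\lambda r_i)$,

$$Q|_U\le(1-h)P|_U\qquad\text{or}\qquad Q|_U\ge(1+h)P|_U.\tag{1}$$

We call $\lambda$ the margin. The balls are unknown, they may overlap, and their radii may differ arbitrarily. Nothing is assumed outside $U$.

**Definition 3.** Let $T$ be a power of two with $2\le T\le m^2$. For each $\psi\in\{2,4,\dots,T\}$, build $\kappa_\psi$ from at least $T/\psi$ partitionings. Put

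$$\kappa_*=\sum_\psi\omega_\psi\kappa_\psi,\qquad\omega_\psi=\frac{\sqrt\psi}{\log_2^2(2T/\psi)}.$$

The *IDK detector* compares the group with a reference group of $m$ points from $P$, and flags it if $mD[\kappa_*]>10/\sqrt\delta$. The centres and the two groups are independent.

### 3.2 The noise is small for every distribution

Write

$$S_\psi=\|\widehat\Phi_\psi(Q)-\widehat\Phi_\psi(P)\|^2,\qquad S=\sum_\psi\omega_\psi S_\psi,\qquad\nu_\psi=\|\widehat\Phi_\psi(P)\|.$$

**Lemma 1.** $\mathbb E[P(O_1)^2\mid z_1]=2/(\psi(\psi+1))$, and hence $\mathbb E\nu_\psi^2\le2/\psi$.

*Proof.* Two fresh points from $P$ both lie in $O_1$ exactly when they are the two nearest to $z_1$ among themselves and $z_2,\dots,z_\psi$. By exchangeability this has probability $1/\binom{\psi+1}2$. Finally, $\nu_\psi^2$ is the average of $\sum_jP(\theta_j)^2$ over the partitionings. ∎

**Lemma 2.** A group from $P$ is flagged with probability at most $\delta$. For every $Q$, with probability at least $1-2\delta/3$,

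$$mD[\kappa_*]\ge mS/2-C_0,$$

where $C_0$ depends only on $\delta$.

*Proof.* Condition on the partitionings and fix $\psi$. Let $\Sigma_P,\Sigma_Q$ be the covariance operators of $\Phi_\psi$, and let $\mu$ be the difference of the means. Centring the features splits $D[\kappa_\psi]-S_\psi$ into uncorrelated terms of mean zero. Their total variance is

$$\frac{4\langle\mu,(\Sigma_P+\Sigma_Q)\mu\rangle}m+\frac{2\|\Sigma_P\|_{HS}^2+2\|\Sigma_Q\|_{HS}^2}{m(m-1)}+\frac{4\langle\Sigma_P,\Sigma_Q\rangle_{HS}}{m^2}.$$

Since $0\le\kappa_\psi\le1$, we have $\|\Sigma_Q\|_{HS}^2\le\iint\kappa_\psi^2\,dQ\,dQ\le\|\widehat\Phi_\psi(Q)\|^2$, and likewise for $P$. With $\sigma_\psi=\nu_\psi+\|\widehat\Phi_\psi(Q)\|$, this gives

$$\operatorname{Var}D[\kappa_\psi]\le4S_\psi\sigma_\psi/m+4\sigma_\psi^2/m^2.\tag{2}$$

If $Q=P$, Lemma 1 and Minkowski's inequality bound the unconditional $L^2$ norm of $mD[\kappa_*]$ by $\sqrt{32}\sum_{i\ge1}i^{-2}<10$. Chebyshev's inequality gives the first claim.

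In general $\sigma_\psi\le2\nu_\psi+\sqrt{S_\psi}$. For any $\eta>0$, two uses of the AM–GM inequality in (2) bound the conditional standard deviation of $D[\kappa_\psi]$ by $\eta S_\psi+C_\eta(\nu_\psi/m+1/m^2)$.

Put $N=\sum\omega_\psi\nu_\psi$. Then $\mathbb EN<3$, and $\sum\omega_\psi<2m$ because $T\le m^2$. So the conditional standard deviation of $mD[\kappa_*]$ is at most $\eta mS+C_\eta(N+2)$.

By Markov's inequality, $N\le9/\delta$ except with probability $\delta/3$. By Chebyshev's inequality, $mD[\kappa_*]$ is within $\sqrt{3/\delta}$ standard deviations of $mS$ except with probability $\delta/3$. Take $\eta=\sqrt{\delta/12}$. ∎

## 4 Theoretical Analysis: How Much of an Anomaly Do the Hyperspheres See?

### 4.1 Clusters with light surroundings are visible

**Definition 4.** Let $0<a\le b\le1$ and $W>0$. An *$(a,b,W)$-family in $U$* is a finite collection of disjoint Borel sets $E_i\subset B(c_i,r_i)$, called clusters, such that:

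- $P(E_i)\ge a$ for all $i$, and $\sum_iP(E_i)\ge W$;
- each *halo* $B(c_i,3r_i)$ lies in $U$ and has $P$-mass at most $b$.

Halos may overlap. The *strength* of the family is $\gamma=Wa^3b^{-5/2}$.

**Proposition 1.** There is $C_1=C_1(\delta)$ with the following property. Suppose (1) holds on a Borel set $U$ containing an $(a,b,W)$-family of strength $\gamma$. If

$$T\ge C_1b/a^2\qquad\text{and}\qquad mh^2\gamma\ge C_1\log_2^2(2Tb),$$

then a group from $Q$ is flagged with probability at least $1-\delta$.

*Proof.* Let $\psi$ be the power of two in $(1/b,2/b]$. Then $2\le\psi\le T$, provided $C_1\ge2$. Write $\pi_i=P(E_i)$ and consider one partitioning.

Let $F_i$ be the event that exactly two centres lie in $E_i$ and no other centre lies in its halo. Since $(1-b)^{2/b-2}\ge e^{-2}$,

$$\Pr(F_i)\ge\binom\psi2\pi_i^2(1-b)^{\psi-2}\ge\frac{\pi_i^2}{30b^2}.$$

Given $F_i$, these two centres $z,z'$ are independent with law $P(\cdot\mid E_i)$. Their hyperspheres have radius at most $2r_i$, so they lie in $U$. Every other centre is farther than $2r_i$ from every point of $E_i$.

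Hence a point $x\in E_i$ lies in the cell of $z$ or of $z'$ whenever $x$ belongs to the closest pair of $\{x,z,z'\}$. For $x\sim P(\cdot\mid E_i)$ this has probability $2/3$, by symmetry. So, with conditional probability at least $1/2$, the two cells cover at least a third of the mass of $E_i$. In that case call $E_i$ *captured*. The squared masses of the two cells then sum to at least $\pi_i^2/18$.

The capture probability $q_i$ satisfies $q_i\ge\pi_i^2/(60b^2)\ge q_*$, where $q_*=a^2/(60b^2)$. Put $Y=\sum_i\pi_i^2\mathbf 1(E_i\text{ is captured})$. Then

$$\mathbb EY\ge\frac{Wa^3}{60b^2}=\frac{\gamma\sqrt b}{60},\qquad(\mathbb EY^2)^{1/2}\le\sum_i\pi_i^2\sqrt{q_i}\le\frac{\mathbb EY}{\sqrt{q_*}}.$$

There are $t\ge Tb/2$ partitionings. The average $\bar Y$ over them falls below $\mathbb EY/2$ with probability at most $4/(tq_*)\le480b/(Ta^2)$. This is at most $\delta/3$ for large $C_1$.

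Different clusters use different cells, so (1) gives $S_\psi\ge h^2\bar Y/18$. With probability at least $1-\delta/3$, therefore,

$$mS\ge m\omega_\psi S_\psi\ge\frac{mh^2\gamma}{2160\log_2^2(2Tb)}\ge\frac{C_1}{2160}.$$

For large $C_1$, Lemma 2 completes the proof. ∎

### 4.2 A strong family exists in every metric space

If $k$ balls of mass $w/k$ had halos of comparable mass, they would form a family of strength about $w^{3/2}/\sqrt k$. Without a bound on the dimension, the halos can be far heavier. The next theorem recovers the same strength.

**Theorem 1.** Let at most $k$ balls $B(c_i,r_i)$ have a union of $P$-mass at least $w$. Let $\lambda\ge3$, $U=\bigcup_iB(c_i,\lambda r_i)$ and

$$K=(2k/w)^{4\lambda^{-1/11}}.\tag{3}$$

For some integer $j\ge0$ there is an $(a,b,W)$-family in $U$ with

$$\gamma\ge\frac{2^{j-13}w^{3/2}}{K\sqrt k},\qquad\frac b{a^2}\le\frac{32Kk}w,\qquad\log_2\frac{2bk}w\le6\cdot2^{j/2}\log_2(2K).$$

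*Proof.* Define

$$a_j=\frac w{2k}\,16^jK^{2((6/5)^j-1)},\qquad W_j=2^{-j-1}w.$$

At stage $j$ we maintain disjoint clusters, each of mass at least $a_j$, with total mass at least $W_j$. Each cluster lies in a ball $B(c_i,7^jr_i)$ for some original index $i$, and its halo is the threefold dilation of that ball.

For stage 0, split the union of the balls into at most $k$ disjoint pieces, one inside each ball. Discard the pieces lighter than $a_0$. This loses mass at most $w/2$.

At stage $j$, call a cluster *light* if its halo has mass at most $a_{j+1}$, and *heavy* otherwise. If the light clusters have total mass at least $W_{j+1}$, stop.

Otherwise the heavy clusters have total mass at least $W_{j+1}$. Go through them in order of decreasing radius, and select a cluster when its halo is disjoint from all halos selected so far. Assign each unselected heavy cluster to a selected one of at least its radius whose halo meets its own.

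For each selected cluster, form a new cluster consisting of its halo together with the parts of its assigned clusters that lie outside all selected halos. The new clusters are disjoint, and they cover all the heavy clusters. Each has mass greater than $a_{j+1}$. If the selected ball has radius $r$, the new cluster lies within $3r+3r+r=7r$ of its centre. This is stage $j+1$.

Let $L=\lfloor\log_7(\lambda/3)\rfloor$. Since $(6/5)^{11}>7$,

$$(6/5)^{L+1}-1\ge\tfrac16(6/5)^{L+1}\ge\tfrac16(\lambda/3)^{1/11}\ge\tfrac18\lambda^{1/11}.$$

Thus $a_{L+1}\ge1$, and the process stops at some stage $j\le L$. All halos at that stage lie in $U$, because $3\cdot7^j\le\lambda$.

The light clusters form a family with $a=a_j$, $b=\min(a_{j+1},1)$ and $W=W_{j+1}$. Direct substitution gives

$$\gamma\ge W_{j+1}a_j^3a_{j+1}^{-5/2}=\frac{2^{j-12}w\sqrt{a_0}}K,\qquad\frac b{a^2}\le\frac{16^{1-j}K^{2-\frac85(6/5)^j}}{a_0}\le\frac{16K}{a_0}.$$

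Also $\log_2(b/a_0)\le4(j+1)+2(6/5)^{j+1}\log_2K$. These imply the three bounds. ∎

### 4.3 Dimension-free detection

**Theorem 2.** There is $C=C(\delta)$ such that the following holds in every separable metric space and for every $P$. The IDK detector flags a group from $P$ with probability at most $\delta$. It flags a group from any $(k,w,h,\lambda)$-anomaly with probability at least $1-\delta$, provided

$$\frac{CKk}w\le T\le m^2\qquad\text{and}\qquad m\ge CK\log_2^2\!\Big(\frac{Tw}k\Big)\frac{\sqrt k}{h^2w^{3/2}},$$

with $K$ as in (3).

In particular, let $\lambda\ge\max\{3,\ln^{11}(2k/w)\}$. Then, for a suitable $T$ of order $k/w$, it suffices that

$$m\ge C'(\delta)\,\frac{\sqrt k}{h^2w^{3/2}}.$$

*Proof.* The first claim is in Lemma 2. Take the family of Theorem 1. For large $C$ we have $T\ge C_1b/a^2$ and $Tw/k\ge2K$. Hence

$$\log_2(2Tb)=\log_2(Tw/k)+\log_2(2bk/w)\le7\cdot2^{j/2}\log_2(Tw/k).$$

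After squaring, the factor $2^j$ cancels against the one in the bound on $\gamma$. So Proposition 1 applies.

For the last claim, note that $K\le e^4$, and let $T$ be the least power of two above $Ce^4k/w$. The condition $T\le m^2$ then holds for large $C'$. ∎

In words: **given the margin, the group size that IDK needs is bounded in terms of the number, mass and contrast of the anomalous regions alone.** Their radii, the shape of $P$ and the dimension do not enter.

If $k$ and $w$ are unknown, taking $T$ as large as allowed costs a factor $O(\log^2m)$. If the margin is a constant and $w$ is fixed, the exponent of $k$ is $1/2+O(\lambda^{-1/11})$.

## 5 Is the Group Size Optimal?

### 5.1 No detector needs fewer points

The next proof is the second moment method of Ingster [14] and Paninski [15], applied to sparse perturbations.

**Theorem 3.** Let $1/k\le w\le1/2$, and let $\mathcal X$ have at least $k/w$ points. There is a $P$ such that, if $m\le\sqrt k/(32h^2w^{3/2})$, every detector satisfies $\Pr_Q(\text{flag})\le\Pr_P(\text{flag})+1/4$ for some $Q$ that is a $(k,w,h,\lambda)$-anomaly for all $\lambda$. This holds even if the detector knows $P$.

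*Proof.* Let $s=\lfloor1/(2w)\rfloor$, so that $1/(4w)\le s\le k$. Let $P$ be uniform on $k$ blocks, each consisting of $s$ pairs of points. In each block choose one pair at random, and multiply its two masses by $1+h$ and $1-h$ in random order. The $k$ lowered points are balls of radius zero with total mass $1/(2s)\ge w$.

Put $y=mh^2/(ks)\le\frac14\sqrt{s/k}$. Let $\xi_1,\dots,\xi_k$ be independent, equal to $\pm1$ with probability $1/(2s)$ each and to $0$ otherwise. The $\chi^2$ divergence of the mixture of the laws $Q^m$ from $P^m$ satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{h^2}{ks}\sum_i\xi_i\Big)^m\le\Big(1+\frac{\cosh y-1}s\Big)^k\le e^{ky^2/s}\le e^{1/16}.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}<1/4$. ∎

### 5.2 The margin cannot be a constant

**Theorem 4.** For every $\lambda\ge3$ there are arbitrarily large $k$, a finite metric space, a distribution $P$ and a $(k,\frac14,1,\lambda)$-anomaly $Q$ with the following property. If $m\le c(\delta)k^{1/2+1/(16\lambda^4)}$, the IDK detector flags a group from $Q$ with probability at most $5\delta$, for every admissible $T$.

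*Proof.* We hide each scale behind a layer of hubs.

*Construction.* Let $L=\lceil\log_{3/2}\lambda\rceil$, and let $F$ be a power of two that is large in terms of $L$. Put $n=F^{2\cdot4^L}$ and $y=1/(nF)$. Take a rooted tree with equal branching within each level and $n_j$ nodes at level $j$. Level 0 consists of $n_0=nF$ leaves, each of mass $1/(2n_0)$. For $1\le j\le L$, the number of nodes and the mass of each are

$$n_j=nF^{2-2\cdot4^{j-1}},\qquad\mu_j=F^{4^{j-1}-2}/n.$$

The root, at level $L+1$, has the remaining mass $\mu_{L+1}\ge1/4$. A subtree rooted at level $j$ has mass at most $1/n_j$, and

$$n_j\mu_j^2=y/F\quad(1\le j\le L),\qquad F/(\mu_jn_{j-1}^2)=y\quad(2\le j\le L).\tag{4}$$

Join each leaf to its level-$j$ ancestor by an edge of length $\ell_j=(3/2)^{j-1}$, for $1\le j\le L+1$. Let $\rho$ be the shortest path metric of these edges alone.

Let $Q=0$ on half of the level-$L$ subtrees, $Q=2P$ on the other half, and $Q=P$ at the root. The unit balls about the $k=n/2$ level-1 nodes of the first half have total mass at least $1/4$. Their $\lambda$-dilations stay in that half, so $Q$ is an anomaly of the stated kind. By Lemma 1, $\mathbb ES_\psi\le2/\psi$ for all $\psi$.

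*Case $\psi<4F$.* Any given cell has the same mass in every level-$L$ subtree that contains no centre. The signs of $Q-P$ are balanced, so $|Q(\theta)-P(\theta)|\le\psi/n_L$. Since $n_L=F^2n^{3/4}$, we get $S_\psi\le\psi^3/n_L^2\le y$.

*Case $\psi\ge4F$.* Let $j\in\{1,\dots,L\}$ be least with $\psi\mu_{j+1}\ge F$. The number of nodes is polynomial in $F$. So by Chernoff's bound, except with probability $y$, every node above level $j$ holds at least two centres. On that event:

- a centre above level $j$ has its hypersphere inside its own node;
- a centre at level $j$ has it inside its subtree together with its parent;
- a centre below level $j$ has it inside its level-$(j-1)$ subtree together with its ancestors at levels $j$ and $j+1$.

Indeed, from level $i\le j$ the ancestor at level $j+1$ is within distance $\ell_i+\ell_{j+1}$, where $\ell_0=0$. Every unlisted node is at distance at least $\ell_i+2\ell_j$, which is larger.

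Away from the root, each cell thus consists of a low piece, below level $j$, and at most two pieces inside single nodes. We bound the squared masses of these pieces using (4).

- The single-node pieces contribute at most $\sum_{i=1}^Ln_i\mu_i^2\le y$.
- The low pieces of centres below level $j$ contribute at most $\psi/n_{j-1}^2\le y$ if $j\ge2$, and at most $1/n_0=y$ if $j=1$.
- By Lemma 1, the low pieces of centres at level $j$ contribute at most $e_j(\psi)=\psi n_j\mu_j\min(n_j^{-2},2\psi^{-2})$ in expectation.

In both cases, then, $\mathbb ES_\psi\le\min(7y,2/\psi)+3\sum_{j=1}^Le_j(\psi)$. Summing geometric series over dyadic $\psi$ gives

$$\sum_\psi\sqrt\psi\,\mathbb ES_\psi\le C\sqrt y+C\sum_{j=1}^L\sqrt{n_j}\,\mu_j\le C\sqrt y.$$

*Conclusion.* We have $y^{-1/2}=n^{1/2+4^{-L-1}}$ and $4^{L+1}\le16\lambda^4$. So for small $c(\delta)$, the event $m\sum\sqrt\psi S_\psi\le1$ has probability at least $1-\delta$.

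Since $Q\le2P$, we have $\sigma_\psi\le3\nu_\psi$. On that event, (2) bounds the conditional variance of $m\sqrt\psi D[\kappa_\psi]$ by $12\sqrt\psi\nu_\psi+36\psi\nu_\psi^2$, whose mean is below 90. Hence $m(D[\kappa_*]-S)$, restricted to the event, has $L^2$ norm below $\sqrt{90}\,\pi^2/6<16$. A flag requires it to exceed $9/\sqrt\delta$, which has probability at most $4\delta$. ∎

## 6 Smooth Group Anomalies

Call $Q$ a *smooth anomaly of size $\varepsilon$* if $dQ/dP$ has a 1-Lipschitz version and $\mathrm{TV}(P,Q)\ge\varepsilon$. No margin is assumed, because smoothness supplies one. A space is *doubling* if every ball is covered by a bounded number of balls of half its radius.

**Theorem 5.** Let $p>1$, and suppose $\mathcal X$ is covered by at most $Ar^{-p}$ balls of radius $r$ for each $r\in(0,1]$. Let $0<\varepsilon\le1/2$. Put $\lambda=3$ if $\mathcal X$ is doubling, and $\lambda=3\ln^{11}(e/\varepsilon)$ otherwise.

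There is a $T$ of order $(\lambda/\varepsilon)^p$ such that, for every $P$, the IDK detector flags a group from any smooth anomaly of size $\varepsilon$ with probability at least $1-\delta$, provided

$$m\ge C\varepsilon^{-2}(\lambda/\varepsilon)^{p/2}.$$

The constants depend only on $\delta$, $p$, $A$ and, in the doubling case, the doubling constant.

*Proof.* Let $g=(1-dQ/dP)_+$, so that $\int g\,dP\ge\varepsilon$. For $i\ge-1$ put $w_i=P(g\ge2^{i-1}\varepsilon)$. Then $\sum_{i\ge0}2^iw_i\ge1/2$.

Let $\beta=\min(p,5/4)$, and choose $i\ge0$ to maximize $2^{\beta i}w_i$. Since $\beta>1$, the mass $w=w_i$ satisfies $w\ge c2^{-\beta i}$. Moreover $w_{i-1}\le Cw$. For $i\ge1$ this follows from maximality, and for $i=0$ from $w\ge c$.

Put $h=2^{i-2}\varepsilon\le1/2$ and $r=h/\lambda$. Take a maximal subset of $\{g\ge2h\}$ with pairwise distances greater than $r$. It has at most $k=\lceil A(2/r)^p\rceil$ points. The balls of radius $r$ about these points cover $\{g\ge2h\}$. Their $\lambda$-dilations lie in $\{g\ge h\}$, where $Q\le(1-h)P$.

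Since $\beta\le p$, we have $k/w\le C(\lambda/\varepsilon)^p$. So we can fix $T$ of order $(\lambda/\varepsilon)^p$, independently of $P$ and $Q$, so that $Tw/k$ exceeds any required constant. Then $\log_2(Tw/k)\le C(1+i)$. As $3\beta/2<2$,

$$\log_2^2\!\Big(\frac{Tw}k\Big)\frac{\sqrt k}{h^2w^{3/2}}\le\frac{C(1+i)^2}{2^{i(2+p/2-3\beta/2)}}\cdot\frac{(\lambda/\varepsilon)^{p/2}}{\varepsilon^2}\le\frac{C(\lambda/\varepsilon)^{p/2}}{\varepsilon^2}.\tag{5}$$

In the general case $\ln(2k/w)\le C\ln(e/\varepsilon)$. Hence $K\le C$, and Theorem 2 applies.

In the doubling case, split $\{g\ge2h\}$ into disjoint clusters, one inside each ball. Each point lies in boundedly many halos. So the halo masses sum to at most $Cw_{i-1}\le Mw$, for a constant $M\ge1$.

Discard the clusters whose halo is more than $4M$ times as heavy as the cluster, and those lighter than $a_0=w/(4k)$. Mass at least $w/2$ remains. For some $j\ge0$, the remaining clusters with masses in $[2^ja_0,2^{j+1}a_0)$ have total mass $W\ge c2^{-j/4}w$. They form a family with $a=2^ja_0$ and $b=\min(1,8Ma)$, for which

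$$\gamma\ge\frac{c2^{j/4}w^{3/2}}{\sqrt k},\qquad\frac b{a^2}\le\frac{Ck}w,\qquad\log_2(2Tb)\le C(1+j)\log_2\frac{Tw}k.$$

Since $(1+j)^22^{-j/4}$ is bounded, Proposition 1 and (5) finish the proof. ∎

Now take $[0,1]^d$ with $\rho(x,y)=\|x-y\|^\alpha$, where $\alpha\le1$ and $\alpha<d$. This space is doubling, with $p=d/\alpha$. The detector only compares distances, so it is the same as the Euclidean one. Theorem 5 gives the rate

$$\varepsilon\asymp m^{-2\alpha/(4\alpha+d)}$$

for $\alpha$-Hölder density ratios, whatever $P$ is.

This rate is minimax. To see this, run the construction of Theorem 3 with $w=1/2$ and $h=2\varepsilon$, on a grid of order $\varepsilon^{-p}$ points at mutual $\rho$-distance at least $2h$. The density ratios are 1-Lipschitz on the grid, so they extend to 1-Lipschitz functions on the cube.

## 7 Is Data Dependence Necessary?

**Definition 5.** Let $\kappa$ be a positive semidefinite kernel. A *$\kappa$-detector* flags the group $x_1,\dots,x_m$ when

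$$a\sum_{l\ne l'}\kappa(x_l,x_{l'})+\sum_lf(x_l)>0.$$

Here $a\ge0$ and the real function $f$ are arbitrary. They may depend on $P$ and on training data from $P$ that are independent of the group.

This includes thresholding the biased or unbiased embedding distance. It also includes every rule that is linear in the embedding, such as OCSMM [16] without normalization. The IDK detector is a $\kappa_*$-detector, and for $t=\infty$ its kernel is a deterministic function of $P$.

**Theorem 6.** Let $\mathcal X=[0,1]^d$, $\rho(x,y)=\|x-y\|^\alpha$ with $0<\alpha\le1$, and $p=d/\alpha$. Fix $\eta>0$ and $0<\vartheta<\min\{4/p,\,2p/(4+p)\}$. There is $c>0$ such that the following holds for all large $m$.

For every integer $1\le q\le m^\vartheta$ and every list of at most $2^q$ kernels on $\mathcal X$, there is a finitely supported $P$ with this property. If $\kappa$ is in the list or is translation invariant, then every $\kappa$-detector satisfies

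$$\Pr\nolimits_Q(\text{flag})\le\Pr\nolimits_P(\text{flag})+\eta$$

for some smooth anomaly $Q$ of size $c(m\sqrt q)^{-1/(2+p)}$.

For $q=1$, the same holds when $\kappa$ is any finite nonnegative combination of the Voronoi Isolation Kernels of $P$ with $\psi\ge2$ and $t=\infty$.

We use one known fact, which combines the invariance principle [17, Theorem 2.1] with the Carbery–Wright inequality [18]. Let $\Gamma$ be a multilinear polynomial of degree at most two in independent uniform signs, with variance $V>0$. The *influence* of a sign is the sum of the squared coefficients of the monomials containing it. If all influences are at most $\zeta V$, then for all $x>0$,

$$\Pr(|\Gamma|\le x\sqrt V)\le C(\sqrt x+\zeta^{1/17}),\tag{6}$$

where $C$ is absolute.

*Proof of Theorem 6.* For a small constant $c_0$, put

$$h=c_0(m\sqrt q)^{-1/(2+p)},\qquad k=2\lfloor(2h)^{-p}/8\rfloor,\qquad N=m/k.$$

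The bounds on $\vartheta$ imply, uniformly in $q$, that $q/k\to0$ and that $N$ grows at least as a positive power of $m$. Also $h^2N\sqrt q\le Cc_0^{2+p}$, which we may assume is at most 1.

*Step 1: the distribution.* Choose $k$ disjoint pairs $x_i^\pm$ of grid points, all translates of one pair, with all mutual $\rho$-distances at least $2h$. For a kernel with feature map $\varphi$, put

$$\Delta_i=\tfrac12\big(\varphi(x_i^+)-\varphi(x_i^-)\big),\qquad v_i=\|\Delta_i\|^2.$$

Declare a random set of $H=8q$ pairs *heavy*. For a listed kernel, rank the pairs by $v_i$. By Hoeffding's inequality, fewer than $H/4$ heavy pairs lie in the top half with probability at most $e^{-H/8}<2^{-q}$. Fix a heavy set for which this happens for no listed kernel.

Let $P$ give each pair mass $1/(2k)$, and each heavy pair an additional $1/(2H)$. Each pair's mass is split evenly between its two points.

Every kernel in the statement has the following property.

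(∗) There are $v_*\ge0$ and a set $J$ of at least $k/4$ non-heavy pairs such that $v_i\le v_*$ on $J$, and $v_i\ge2^{-9}v_*$ for at least $H/4$ heavy pairs.

For a listed kernel, let $J$ consist of the non-heavy pairs in the bottom half. For a translation invariant kernel, all $v_i$ are equal. For a Voronoi kernel, $v_i$ is half the probability that the pair is separated. When $q=1$, the first two centres are the two points of a given heavy pair with probability at least $2/32^2$. Hence $v_i\ge2^{-10}$ for heavy pairs, while $v_i\le1/2$ for all pairs. These bounds pass to nonnegative combinations.

Property (∗) survives multiplication of $\kappa$ by $a\ge0$, with the same $J$. We therefore absorb $a$ into $\kappa$.

For signs $\chi=(\chi_i)_{i\in J}$, let $Q_\chi$ multiply the masses of $x_i^\pm$ by $1\pm\chi_ih$ for each $i\in J$. This is a smooth anomaly of size $h/16$. It suffices to prove the claim on average over uniform $\chi$.

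*Step 2: the statistic as a polynomial.* The pairs to which the $m$ points belong have the same law under $P$ and every $Q_\chi$. Condition on these pairs and on $a,f$. Let $N_i$ be the count of pair $i$. With probability $1-o(1)$, each $N_i$ is within a factor two of its mean. Then $N_i\ge N/4$ for all pairs, $N_i\le N$ on $J$, and $N_i\ge m/(4H)$ for heavy pairs. Assume this from now on.

Let $s_l$ be the sign of the $l$-th point within its pair, and let $Z_i$ be the sum of the signs in pair $i$. The statistic of Definition 5 has the form

$$\Gamma=\sum_{i\ne i'}\langle\Delta_i,\Delta_{i'}\rangle Z_iZ_{i'}+\sum_i\beta_iZ_i+\sum_iv_iZ_i^2+\text{const}.$$

Under $P$ the signs are independent and uniform, and $\Gamma$ has variance

$$V=4\sum_{i<i'}\langle\Delta_i,\Delta_{i'}\rangle^2N_iN_{i'}+\sum_i\beta_i^2N_i+2\sum_iv_i^2N_i(N_i-1).$$

By (∗), $V\ge cv_*^2m^2/H$. If $V=0$, the decision ignores the signs and there is nothing to prove. The influences sum to at most $2V$ and are equal within a pair. So each is at most $8V/N$.

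*Step 3: coupling.* For each point in a pair $i\in J$, replace its sign by $\chi_i$ independently with probability $h$. This produces a sample from $Q_\chi$. Denote the new values by $Z_i'$ and $\Gamma'$.

With $\chi$ random, the vectors $(Z_i,Z_i')$ are independent and centred. If $R_i$ signs are replaced in pair $i$, then

$$\mathbb E(Z_i'-Z_i)^2=\mathbb E(R_i^2+R_i)\le\xi N_i,\qquad\text{where }\xi=h^2N+2h.$$

Also $\mathbb EZ_i'^2\le2N_i$. It follows that $\mathbb E(Z_i'Z_{i'}'-Z_iZ_{i'})^2\le6\xi N_iN_{i'}$ for $i\ne i'$. The changes in the distinct monomials of the first two sums of $\Gamma$ are uncorrelated. Their total therefore has second moment at most $6\xi V$.

For $i\in J$, the variable $Z_i'^2-Z_i^2$ has mean $h^2N_i(N_i-1)$. Its variance is at most $CN^2$, by the fourth moment bound for sums of independent bounded variables and $h^2N\le1$. So the change in the third sum has second moment at most

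$$(kv_*h^2N^2)^2+Ckv_*^2N^2\le Cq(h^4N^2+1/k)\,V.$$

Altogether $\mathbb E(\Gamma'-\Gamma)^2\le\tau V$, where $\tau=Cc_0^{2+p}+o(1)$.

The two decisions differ only if $|\Gamma|\le\tau^{1/4}\sqrt V$ or $|\Gamma'-\Gamma|\ge\tau^{1/4}\sqrt V$. By (6) and Chebyshev's inequality, this has probability at most $C\tau^{1/8}+o(1)$. Take $c_0$ small and then $m$ large. ∎

For $q=1$ the undetected anomalies have size $m^{-\alpha/(2\alpha+d)}$, the classical rate of estimation. For every $q$ allowed in Theorem 6, their size is polynomially larger than $m^{-2\alpha/(4\alpha+d)}$. The kernels may be characteristic and may depend on $m$.

The cause is that a few heavy regions generate noise which swamps the signal from all the light ones. Lemma 1 rules this out for hyperspheres.

## 8 Relation to Other Tests and Time Complexities

**Table 2. Worst-case detectable size over all $P$, for $\alpha$-Hölder density ratios on $[0,1]^d$ ($\alpha\le1$, $\alpha<d$), up to constants.**

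| Detector | Size |
|---|---|
| Any detector | at least $m^{-2\alpha/(4\alpha+d)}$ |
| Hypersphere IDK detector | $m^{-2\alpha/(4\alpha+d)}$ |
| $\kappa$-detector, fixed or translation invariant $\kappa$ | at least $m^{-\alpha/(2\alpha+d)}$ |
| $\kappa$-detector, Voronoi Isolation Kernel ($t=\infty$) | at least $m^{-\alpha/(2\alpha+d)}$ |

The optimal exponent is Ingster's [14]. What is new is that IDK attains it for every $P$. There is no conflict with [4]–[6], because the distribution in Theorem 6 has atoms. The suboptimality results of [7], [8] concern a given kernel and alternatives defined by that kernel. Theorem 6 uses a single class of alternatives for all kernels.

The closest idea comes from discrete distribution testing. Diakonikolas and Kane [19] use samples to split heavy symbols before applying an $\ell_2$ test, and (2) is the kernel form of the variance bound for that test [20]. Lemma 1 shows that isolating hyperspheres carry out such a flattening in any metric space. Unlike splitting, they discard mass, which is why Theorem 1 is needed. The merging step in that theorem is a Vitali-type selection, related to the cluster coarsening of Awerbuch and Peleg [21]. An earlier high-dimensional study of Isolation Kernel [22] concerns distinguishing pairs of points.

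With $T/\psi$ partitionings at each $\psi$, the kernel $\kappa_*$ uses $T\log_2T$ training points and has that many features. Computing the radii takes $O(T^2)$ distance evaluations, once. Scoring a group takes $O(mT\log T)$. No matrix is inverted and no density is estimated.

## 9 Conclusions

For anomalies on balls with a polylogarithmic margin, a weighted sum of hypersphere IDKs attains the minimax group size when $1/k\le w\le1/2$, with constants independent of the metric space and of $P$. For Hölder density ratios on the cube ($\alpha\le1$, $\alpha<d$), it attains the minimax rate for all $P$, and no $\kappa$-detector with a data independent kernel does. This supports, in a precise setting, both choices made in [1]: a data dependent kernel, and hyperspheres in place of Voronoi cells.

Our results concern one level of embedding, one normal distribution and clean training data. They do not cover the second level of IDK², heterogeneous normal groups, or point anomalies. We have not optimized the exponent 11 in the margin.
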